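# A note on the $V_\gamma$ dimension of kernel classifiers with margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bound of Evgeniou and Pontil on the $V_\gamma$ dimension of soft margin loss functions. The hypothesis space is a ball, and we cut it once for each shattered point. Every cut removes one dimension and at least a fixed amount of squared radius, so both halves of the bound follow from the same step. The proof gives constant 1 and also applies to the fat-shattering dimension.

## 1 Introduction

Evgeniou and Pontil [6] bounded the $V_\gamma$ dimension of a family of losses that includes the loss of Support Vector Machines. They reduced the problem to a theorem of Gurvits [7] on linear functions, whose usual proof rests on an estimate for signed sums of the data. We prove their bound directly from two facts: a segment joining opposite sides of a hyperplane crosses it, and a section of a ball is a ball whose radius is given by Pythagoras' theorem.

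The machines in question minimize an empirical loss over a ball of functions. Our notation is as follows:

- $\mathcal H$ is a real Reproducing Kernel Hilbert Space with kernel $K$ and dimension $D\le\infty$. Thus $f(\mathbf x)=\langle f,K_{\mathbf x}\rangle$, where $K_{\mathbf x}=K(\mathbf x,\cdot)$.
- $\mathcal F_A=\{f\in\mathcal H:\|f\|\le A\}$ is the hypothesis space.
- Data points $(\mathbf x,y)$ satisfy $y\in\{-1,1\}$ and $\|K_{\mathbf x}\|\le R$. (The quantity $R^2$, called a radius in [6], is the squared radius.)
- For real $\sigma>0$, the loss is
$$V^\sigma(y,f(\mathbf x))=\max\big(0,\,1-yf(\mathbf x)\big)^\sigma .$$
- $B$ is any upper bound for this loss on $\mathcal F_A$. One can always take $B=(1+RA)^\sigma$.

We measure complexity by the scale-sensitive dimensions of [2].

**Definition 1.1** *Let $\gamma>0$. The points $(\mathbf x_1,y_1),\dots,(\mathbf x_h,y_h)$ are shattered by a loss $V$ in $\mathcal F_A$, at levels $s_1,\dots,s_h$, if every assignment of classes $\pm1$ to them is realized by some $f\in\mathcal F_A$ under the rules*

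$$\begin{array}{ll}\text{class } 1: & V(y_i,f(\mathbf x_i))\ge s_i+\gamma,\\ \text{class } {-1}: & V(y_i,f(\mathbf x_i))\le s_i-\gamma .\end{array}\tag{1}$$

*The fat-shattering dimension is the supremum of such $h$. The $V_\gamma$ dimension is the supremum when all the levels must be equal.*

The $V_\gamma$ dimension is at most the fat-shattering dimension, so it suffices to bound the latter. This is done in section 2, which relies on no result from the literature. Section 3 compares the argument with earlier ones.

## 2 Main results

The following is theorem 2.1 of [6], with the unspecified constants replaced by 1.

**Theorem 2.1** *For all $\gamma>0$ and $\sigma>0$, the $V_\gamma$ and fat-shattering dimensions of $V^\sigma$ in $\mathcal F_A$ are finite. Both are at most*

- $\displaystyle \min\Big(D,\ \frac{R^2A^2}{\gamma^{2/\sigma}}\Big)$ *for $\sigma<1$,*
- $\displaystyle \min\Big(D,\ \frac{\big(\sigma B^{\frac{\sigma-1}{\sigma}}\big)^2R^2A^2}{\gamma^{2}}\Big)$ *for $\sigma\ge1$.*

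**Proof**

A *slab* in $\mathcal H$ is the open region between two parallel closed hyperplanes, its *walls*. Its *width* is the distance between the walls, and its *sides* are the two closed half-spaces outside it. A nonempty set *shatters* a list of slabs if, however we choose one side of each, some point of the set lies in all the chosen sides. We first prove a statement about slabs alone.

**Theorem 2.2** *Let $Z$ be a closed ball of radius $r\ge0$ in a closed affine subspace $L\subseteq\mathcal H$ of dimension $d\le\infty$. If $Z$ shatters $h$ slabs of width at least $2w>0$, then $h\le d$ and $hw^2\le r^2$.*

We use induction on $h$, the case $h=0$ being trivial. Let $c\in L$ be the center of $Z$. One of the two walls of the last slab is at distance at least $w$ from $c$. Call it $W$.

*The section $Z\cap W$ shatters the other $h-1$ slabs.* Choose a side of each. Then $Z$ has two points in all the chosen sides, one on each side of the last slab. The segment joining them meets $W$, and by convexity it stays in $Z$ and in the chosen sides.

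*The section is a smaller ball.* Since $W$ meets $L$ but misses $c$, the subspace $L\cap W$ has dimension $d-1$. Let $c'$ be the orthogonal projection of $c$ onto it. By Pythagoras' theorem, $Z\cap W$ is the ball in $L\cap W$ with center $c'$ and squared radius $r^2-\|c-c'\|^2\le r^2-w^2$.

The induction hypothesis gives $h-1\le d-1$ and $(h-1)w^2\le r^2-w^2$, which proves theorem 2.2.

Now suppose that $h$ points are shattered by $V^\sigma$, and fix one of them, $(\mathbf x_i,y_i)$. It can be put in either class, so $0\le s_i-\gamma<s_i+\gamma\le B$ and $K_{\mathbf x_i}\neq0$. With $a=(s_i-\gamma)^{1/\sigma}$ and $b=(s_i+\gamma)^{1/\sigma}$, rules (1) read

$$\begin{array}{ll}\text{class } 1: & \langle f,y_iK_{\mathbf x_i}\rangle\le 1-b,\\ \text{class } {-1}: & \langle f,y_iK_{\mathbf x_i}\rangle\ge 1-a .\end{array}\tag{2}$$

These are the sides of a slab of width $(b-a)/\|K_{\mathbf x_i}\|\ge(b-a)/R$. By subadditivity of $t^\sigma$ for $\sigma<1$, and by the mean value theorem and $b\le B^{1/\sigma}$ for $\sigma\ge1$,

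$$2\gamma=b^\sigma-a^\sigma\le\begin{cases}(b-a)^\sigma & \text{for }\sigma<1,\\[2pt] \sigma B^{\frac{\sigma-1}{\sigma}}\,(b-a) & \text{for }\sigma\ge1.\end{cases}\tag{3}$$

Hence $b-a\ge2\delta$, where $\delta=\gamma^{1/\sigma}$ in the first case (as $2^{1/\sigma}\ge2$) and $\delta=\gamma/(\sigma B^{\frac{\sigma-1}{\sigma}})$ in the second. So the ball $\mathcal F_A$ shatters $h$ slabs of width at least $2\delta/R$, and theorem 2.2 gives

$$h\le\min\big(D,\ R^2A^2/\delta^2\big),\tag{4}$$

as claimed. $\square$

The constant 1 cannot be lowered for the Support Vector Machine loss, $\sigma=1$. Take $\gamma\le1$, the linear kernel on $\mathbb R^D$, and $h=\min(D,\lfloor R^2A^2/\gamma^2\rfloor)$. Consider the points $(R\mathbf e_i,1)$, $i\le h$, with the $\mathbf e_i$ orthonormal. For any signs $\epsilon_i$, the vector $f=-\frac{\gamma}{R}\sum_{i\le h}\epsilon_i\mathbf e_i$ lies in $\mathcal F_A$ and has loss $1+\epsilon_i\gamma$ at the $i$-th point. These $h$ points are therefore shattered at the common level 1.

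Evgeniou and Pontil suggest replacing the power by other monotone functions, and the proof allows this. Let $V=\varphi(1-yf(\mathbf x))$ with $\varphi$ continuous and monotone. Changing its sign if necessary, assume that $\varphi$ is nondecreasing. Its argument always lies in $I=[1-RA,1+RA]$. By uniform continuity there is $\delta>0$ such that $|\varphi(u)-\varphi(v)|<2\gamma$ whenever $u,v\in I$ and $|u-v|<2\delta$. For a shattered point, let $a$ be the largest element of $I$ with $\varphi(a)\le s_i-\gamma$, and $b$ the smallest with $\varphi(b)\ge s_i+\gamma$. Then $b-a\ge2\delta$, and on $\mathcal F_A$ rules (1) again become (2). So (4) holds with this $\delta$.

This covers the losses proposed in [6], where $\varphi$ vanishes for $u<0$ and equals a continuous monotone function $g$ for $u\ge0$, provided that $g(0)=0$. Some condition at zero is needed: $g\equiv1$ gives the hard margin loss, whose dimension can be infinite [6].

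## 3 Discussion

Bounds in terms of radius and margin go back to Vapnik (see [13], and [8] for a proof in his formulation). To reach the version of Gurvits [7], the proof in [6] keeps half of the points so that they share a label, adjoins the constant functions to $\mathcal H$ if necessary, and rounds $\sigma$ or $1/\sigma$ to an integer. Equations (2) and (3) remove these steps, but that part is routine. The substance lies in the linear bound, which [6] quotes and theorem 2.2 replaces.

The simplest earlier proof of the linear bound that we know is the signed-sum argument of Gurvits [7] and of Bartlett and Shawe-Taylor [4]. It is still the method in recent work, for example [9]. The form that yields both halves of the bound is the following [10, Corollary 3.2].

**Theorem 3.1 (Mendelson and Schechtman, 2004)** *Vectors $z_1,\dots,z_h$ in the unit ball of a Banach space are fat-shattered at scale $\delta$ by the dual unit ball if and only if they are linearly independent and, for all real $t_1,\dots,t_h$,*

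$$\delta\sum_i|t_i|\le\Big\|\sum_i t_iz_i\Big\|.\tag{5}$$

Written out in a Hilbert space, that route has four steps:

1. Cancel the levels by subtracting two functions that realize opposite assignments.
2. Add the resulting inequalities with weights and apply Cauchy–Schwarz, to obtain (5).
3. Show, by averaging or by a greedy choice, that some signs satisfy $\|\sum_i\epsilon_iz_i\|\le\sqrt h$. Inserting them in (5) gives the margin bound.
4. Apply (5) again, this time to a linear dependence among the $z_i$, to obtain $h\le D$.

The perceptron mistake bound [12] is another way to obtain the margin bound once the levels are removed, but it too leaves $h\le D$ to a separate argument.

Theorem 2.2 replaces these steps by a single cut. The levels need not be cancelled, because a slab has a distant wall wherever it lies. No sum of data points is formed, so neither (5) nor a good choice of signs is needed. The two terms of the minimum simply count how many cuts can be made before the dimension or the radius runs out. This is the sense in which the proof is simpler. It does not improve the linear bound: signed sums give the same constant, and they extend to Banach spaces of nontrivial type, whereas our argument uses the Euclidean shape of the ball.

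Both ingredients of the cut are classical. The segment argument is the one used to count linearly separable dichotomies, which goes back to Schläfli (see Cover [5]). A related fact, that a convex symmetric class can interpolate exact values on a set it shatters, appears in [3]. The decrease of a squared distance under projection onto a constraint is the basis of the relaxation method of Agmon [1] and of Motzkin and Schoenberg [11]. What we have not seen elsewhere is their combination: if Cover's section is taken along the wall farther from the center, the induction that bounds the dimension proves the margin bound as well.
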